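# Convergence of Consensus-Based Bi-Level Optimization at a Fixed Quantile Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus-based methods for bi-level optimization select the fraction $\beta$ of the population that is best for the lower-level objective, and weight it by the upper-level objective. Existing guarantees send $\beta$ to zero with the target accuracy. We ask whether $\beta$ can stay fixed. For the mean-field soft-quantile dynamics in dimension $d\ge2$, we prove that one level reaches every accuracy, at an exponential rate, on a class of nonconvex problems. On convex projection problems, the critical level is $\exp(-\Theta(\lambda/\sigma^2))$ in the worst case, where $\lambda$ and $\sigma$ are the drift and noise parameters and $d\sigma^2\le\lambda$. For linear constraints and Gaussian initialization, we compute the exact threshold in the high-dimensional limit.

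## 1 Introduction

We consider the bi-level problem
$$
\theta^\star\in\arg\min_{x\in\Theta}G(x),\qquad \Theta:=\arg\min_{x\in\mathbb R^d}L(x),
$$
where $L$ and $G$ may be nonconvex. The method CB²O of García Trillos, Li, Riedl and Zhu [2] and its soft-quantile version SCB²O, due to Chao, Sun, Riedl, Khadiv and Etesami [1], treat this problem without derivatives. Both pull a population towards a Gibbs average of those members whose $L$-value lies below the $\beta$-quantile.

Both analyses choose $\beta$ so small that the selected particles are close to $\Theta$ from the start, at the scale of the final accuracy. For squared error $\varepsilon$, the proof of [1, Theorem 3.1] takes
$$
\beta\le\exp\big(-c\,\varepsilon^{-1}\log(1/\varepsilon)\big).
$$
Yet the two-dimensional experiments in [1] reach errors of order $10^{-3}$ with $\beta=0.05$. This suggests our question: *does a fixed quantile level reach every accuracy, and how large may it be?*

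With $\beta$ fixed, the consensus point approximately minimizes $G$ over a relaxed set $\{L\le q_t\}$, whose tolerance $q_t$ is set by the population. The population contracts around that point, so the tolerance could freeze at a positive value. Our contributions are as follows.

- We show that for $d\ge2$ a level independent of the accuracy suffices (Theorem 3.1). The decay rate is that of [1], and the Gibbs parameter is polynomial in $1/\varepsilon$.
- We show that the tolerance can freeze when $\beta$ is too large. We determine the logarithm of the critical level up to absolute constant factors, uniformly in $d$ (Theorem 3.3).
- We find the exact threshold for linear constraints as $d\to\infty$ (Theorem 3.4). For one constraint, $d\sigma^2=\lambda$ and a well-spread initial law, it is about $0.242$.

### 1.1 Related Work

**Consensus-based optimization (CBO).** CBO was introduced in [3], and its mean-field equation was analyzed in [4, 5]. The global argument of [5] combines a quantitative Laplace principle with a lower bound on the mass near the solution. The bi-level analyses [1, 2] follow it and take $\beta$ below that mass bound. Our Appendix A adapts these ingredients to a moving relaxed minimizer. The new step is Proposition 3.2, which forces that minimizer towards $\theta^\star$.

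Fornasier and Sun [6] prove that for $d\ge2$ the CBO density is positive away from the consensus point. Our Lemma B.1 is a quantitative, scale-invariant statement of this kind. The methods of [7] avoid premature collapse by adding non-vanishing noise, whereas we keep the original diffusion.

**Truncation selection.** Collapse on a slope is a known failure of estimation-of-distribution algorithms [8]. The idea that selection must enlarge the population's spread on a slope underlies convergence proofs for rank-based evolution strategies [9, 10]. Those works evolve a Gaussian family. Here the law has no such finite-dimensional description, and selection acts only through the consensus point.

We know of no earlier guarantee for CB²O or SCB²O with an accuracy-independent level.

## 2 Problem Setting

We write $B_r(x)$ for the open Euclidean ball, $S_q:=\{L\le q\}$ and $q^+:=\max\{q,0\}$. We normalize so that $\min L=0$ and $\theta^\star=0$.

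### 2.1 Soft Consensus-Based Bi-Level Optimization

Let $\psi(u)=1/(1+e^{-u})$, let $\alpha,\tau>0$, and let $\beta\in(0,\frac12]$. Following [1], define the soft quantile $q_\rho$ and the consensus point $m(\rho)$ by
$$
\int\psi\Big(\frac{q_\rho-L}{\tau}\Big)d\rho=\beta,\qquad
m(\rho)=\frac{\int x\,e^{-\alpha G}\,\psi\big(\frac{q_\rho-L}{\tau}\big)\,d\rho}{\int e^{-\alpha G}\,\psi\big(\frac{q_\rho-L}{\tau}\big)\,d\rho}.
$$
Thus $q_\rho$ is the ordinary $\beta$-quantile of $L(X)+\tau\zeta$, where $X\sim\rho$ and $\zeta$ is an independent logistic variable.

**Mean-field dynamics.** With isotropic diffusion, the dynamics is
$$
dX_t=-\lambda(X_t-m_t)\,dt+\sigma|X_t-m_t|\,dW_t,\qquad \rho_t=\operatorname{Law}(X_t),\tag{1}
$$
where $m_t=m(\rho_t)$. We set $q_t=q_{\rho_t}$ and $V(t)=\mathbb E|X_t|^2=W_2^2(\rho_t,\delta_{\theta^\star})$. Throughout, $2\lambda>d\sigma^2>0$. We also consider (1) with a *prescribed* deterministic continuous path $m$.

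### 2.2 Assumptions

**Assumption 2.1.** The functions $L$ and $G$ are Lipschitz, with constants $L_L$ and $L_G$. Either $G$ is bounded, or $G(x)\ge|x|/C-C$ for some $C>0$. The law $\rho_0$ has a finite second moment and a bounded, continuous, positive density.

**Lemma 2.2.** Under Assumption 2.1, the mean-field equation has a unique global solution with locally bounded second moment. The functions $m_t$ and $q_t$ are continuous.

For $c\in(0,1]$, define the cone with tip $z$ and base around $\theta^\star$ by
$$
\mathcal K_c(z):=\bigcup_{0<s\le1}B_{cs|z|}\big((1-s)z\big).
$$
It is empty when $z=0$.

**Assumption 2.3.** There are $\bar q\in(0,\infty]$, $c,\nu\in(0,1]$ and $C_G,G_\infty,D>0$, and points $\gamma_q\in\arg\min_{S_q}G$ for $0\le q<\bar q$, with $\gamma_0=0$ and $|\gamma_q|\le D$, such that the following hold.

I. **Growth.** If $q>0$, $x\in S_q$ and $G(x)-G(\gamma_q)\le G_\infty$, then $|x-\gamma_q|\le C_G(G(x)-G(\gamma_q))^\nu$.

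II. **Continuity.** $|\gamma_q-\gamma_{q'}|\le C_G|q-q'|^\nu$.

III. **Cone condition.** $\mathcal K_c(\gamma_q)\subset S_q$.

**Remark 1.** Condition I is the inverse continuity condition of [1], stated on sublevel sets. Condition III says that there is room inside $S_q$ between the relaxed solution and the true one. Section 4 verifies the assumption for smooth nondegenerate problems and for distance-type lower levels. Convexity is not required.

## 3 Main Theoretical Results

**Theorem 3.1 (Convergence at a fixed quantile level).** Let $d\ge2$ and $\vartheta\in(0,1)$, and let Assumptions 2.1 and 2.3 hold. There are $\beta_0>0$ and $A<\infty$ with the following property. For every $\beta\le\beta_0$ there is $A_\beta<\infty$ such that, whenever
$$
T>0,\qquad \alpha\ge A_\beta\,e^{10\lambda T/\nu^2},\qquad\tau=\alpha^{-2},
$$
we have
$$
W_2^2(\rho_t,\delta_{\theta^\star})\le A\,e^{-(1-\vartheta)(2\lambda-d\sigma^2)t},\qquad 0\le t\le T.
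$$
If $\bar q=\infty$, one can take $\beta_0=\exp(-C\lambda/\sigma^2)$, where $C$ depends only on $c$ and on $\vartheta(2-d\sigma^2/\lambda)$.

The proof is in Appendix C. Since $\beta_0$ and $A$ do not depend on $T$, one level gives squared error $\varepsilon$ in time $O(\log(1/\varepsilon))$, with $\alpha$ polynomial in $1/\varepsilon$. When $\bar q=\infty$, this level is also independent of $\rho_0$.

The theorem rests on the next proposition, which involves no objective function. Rescaling time replaces $(\lambda,\sigma^2)$ by $(1,\sigma^2/\lambda)$, so we state it for $\lambda=1$.

**Proposition 3.2 (Small cone mass forces convergence).** Let $d\ge2$, $\lambda=1$, $a:=2-d\sigma^2$, $\eta\in(0,a)$, $c\in(0,1]$ and $D>0$. Let $\rho_0$ be as in Assumption 2.1. There are $C_*=C_*(c,\eta)$ and $A=A(\rho_0,D,d,\sigma,c,\eta)$ with the following property.

Let $m$ be a prescribed path on $[0,T]$ with $|m_t|\le D+1$. Suppose that for every $t\le T$ there is a point $z_t$ such that
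$$
|m_t-z_t|\le\delta:=e^{-5T}/A,\qquad\rho_t(\mathcal K_c(z_t))\le e^{-C_*/\sigma^2}.
$$
Then $V(t)\le Ae^{-(a-\eta)t}$ on $[0,T]$.

The proof is in Appendix B. A consensus point far from the solution can keep its cone nearly empty only by moving away from the population at a high exponential rate. This motion spreads the population. A logarithmic potential estimate shows that such spreading can occupy only a small fraction of the time.

We next ask how large $\beta$ may be. A *projection problem* has $L=\operatorname{dist}(\cdot,\Theta)$ and $G=|\cdot-x_{\rm ref}|$, with $\Theta$ nonempty, closed and convex. Call $\beta$ *consistent* for $(L,G,\rho_0)$ if
$$
\inf\big\{W_2(\rho_t,\delta_{\theta^\star}):\ t\ge0,\ \alpha>0,\ 0<\tau\le1/(2\alpha)\big\}=0.
$$
In the notation of [1], the restriction on $\tau$ is $\xi=1/(\alpha\tau)\ge2$. Let $\beta_c$ be the supremum of those $b\le\frac12$ for which every $\beta\le b$ is consistent for all projection problems and all nondegenerate Gaussian initial laws.

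**Theorem 3.3 (The critical level).** There are absolute constants $c_1,C_1>0$ such that, whenever $d\ge2$ and $d\sigma^2\le\lambda$,
$$
e^{-C_1\lambda/\sigma^2}\le\beta_c\le4e^{-c_1\lambda/\sigma^2}.
$$
More precisely, let $4e^{-c_1\lambda/\sigma^2}\le\beta\le\frac12$, $\Theta=\{x_1=0\}$, $x_{\rm ref}=e_1$ and $\rho_0=\mathcal N(e_1/2,s_0^2I)$, with $s_0$ sufficiently small. Then $W_2(\rho_t,\delta_{\theta^\star})\ge\frac14$ for all $t$, all $\alpha$ and all $\tau\le1/(2\alpha)$.

The proof is in Appendix D. In particular $\beta_c\le4e^{-c_1d}$. This worst case uses a concentrated initial law. For a Gaussian of fixed coordinate variance, the threshold has an explicit dimension-free form in the limit.

**Theorem 3.4 (Exact threshold in high dimension).** Fix $k\ge1$, $g\in(0,1)$, $x_0\in[0,1]$, $s_0>0$, $\lambda>0$ and $\beta\le\frac12$. In dimension $d$, take the projection problem and parameters
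$$
\Theta=\{0\}^k\times\mathbb R^{d-k},\quad x_{\rm ref}=e_1,\quad\rho_0=\mathcal N(x_0e_1,s_0^2I),\quad d\sigma^2=2g\lambda.
$$
With $Z\sim\mathcal N(0,I_k)$, set
$$
\beta^\star:=\max_{u\ge x_0/s_0}\mathbb P\big(|ue_1+Z|\le gu\big).
$$
There is a sequence $\bar\alpha_d$ such that, for any $\alpha_d\ge\bar\alpha_d$ and $\tau_d=\alpha_d^{-2}$, the limit $x(t)=\lim_{d\to\infty}|\mathbb EX_t-\theta^\star|$ exists, and:

- if $\beta\le\beta^\star$, then $x(t)=O(e^{-(1-g)\lambda t})$;
- if $\beta>\beta^\star$, then $\liminf_{t\to\infty}x(t)>0$.

The proof is in Appendix E. For $k=1$, $g=\frac12$ and $x_0\le s_0$, the maximum is attained at $u=\sqrt{\log3}$, and $\beta^\star\approx0.242$.

**Remark 2.** The last assertion of Theorem 3.1 is false for $d=1$. Appendix F gives a counterexample for every $\beta\le\frac12$.

## 4 Examples

We verify Assumption 2.3 for three classes, always under Assumption 2.1.

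**Projection problems.** The set $S_q$ is convex, and the projection of $x_{\rm ref}$ onto it is $\gamma_q=\min\{q,|x_{\rm ref}|\}\,x_{\rm ref}/|x_{\rm ref}|$ (or $0$ if $x_{\rm ref}=0$). The projection inequality gives $|x-\gamma_q|^2\le G(x)^2-G(\gamma_q)^2$ on $S_q$. Also $\mathcal K_1(\gamma_q)\subset B_q(0)\subset S_q$. So the assumption holds with $\bar q=\infty$, $c=1$ and $\nu=\frac12$.

**Distance to an arbitrary closed set.** Let $L=\operatorname{dist}(\cdot,\Theta)$, possibly capped at a positive level. Assumption 2.3.III of [1] then says that, for small $q$, there are minimizers with $|\gamma_q|\le q$ satisfying our condition I. Condition III follows with $c=1$. For $q<q'$, the point $(q/q')\gamma_{q'}$ lies in $S_q$, so $G(\gamma_q)-G(\gamma_{q'})\le L_G(q'-q)$. Condition I at level $q'$ now gives II, for small $\bar q$. In this case we therefore need no geometric hypothesis beyond those of [1].

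**Smooth nondegenerate problems.** Suppose that $S_q$ is compact for some $q>0$ and that the bi-level solution is unique. Near $0$, let $G$ be smooth and let $L=|\Phi|^2$ for a smooth submersion $\Phi$. Assume that $\nabla G(0)\ne0$ and that $G|_\Theta$ has a positive definite Hessian at $0$.

The implicit function theorem gives local coordinates $(u,v)$, with $u=\Phi$, in which $\partial_vG(u,0)=0$. With $f(u)=G(u,0)$, we then have $G(u,v)\ge f(u)+\kappa|v|^2$ for some $\kappa>0$, and $\nabla f(0)\neq0$.

For small $r=\sqrt q$, a minimizer $u_r$ of $f$ on $\{|u|\le r\}$ satisfies $|u_r|=r$ and $\nabla f(u_r)=-\mu u_r$, with $\mu\ge1/(Cr)$. Hence, for $|u|\le r$,
$$
f(u)-f(u_r)\ge\mu\,u_r\cdot(u_r-u)-C|u-u_r|^2\ge(\mu/2-C)|u-u_r|^2.
$$
So $G$ grows quadratically from $\gamma_q=(u_r,0)$ on the part of $S_q$ inside the chart. By compactness, $G$ exceeds $G(0)$ by a fixed amount on the rest of $S_q$ when $q$ is small. This proves I.

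For $r<r'$ we have $f(u_r)\le f((r/r')u_{r'})\le f(u_{r'})+C(r'-r)$, which gives II with $\nu=\frac14$. Finally, $|\gamma_q|\le Cr$. For $|w|<c|\gamma_q|$, Taylor's formula gives
$$
|\Phi((1-s)\gamma_q+sw)|\le(1-s)r+Cs(cr+r^2)\le r
$$
when $c$ and $r$ are small. This proves III.

## 5 Conclusion

The quantile level of SCB²O need not depend on the accuracy. In dimension at least two, a small fixed level makes the population tighten its own relaxation at an exponential rate. A level that is too large can leave it at a positive distance from the solution, even on a convex problem. The worst-case critical level is governed by $\lambda/\sigma^2$, and a well-spread initial law permits a much larger level in the high-dimensional limit.

# Appendix

Appendix A collects supporting results. Appendices B–F prove Proposition 3.2, the three theorems and Remark 2. Appendix G lists limitations.

Throughout, $\lambda=1$ and $a=2-d\sigma^2\in(0,2)$. The constant $A$ may change from line to line, but never depends on $t,T,\alpha$ or $\beta$. The constant $A_\beta$ may also depend on $\beta$.

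## A Supporting Results

### A.1 Proof of Lemma 2.2

Consider laws whose second moments are at most a given constant. By Chebyshev's inequality, their soft quantiles lie in a bounded interval. On that interval, $\partial_q\int\psi((q-L)/\tau)\,d\rho$ is bounded below by a positive constant. Hence $q_\rho$ is $W_2$-Lipschitz on this set of laws. The weight $e^{-\alpha G}\psi((q-L)/\tau)$ is bounded and Lipschitz in $(x,q)$, and its integral is bounded below. So $m(\rho)$ is $W_2$-Lipschitz there as well.

Moreover, $|m(\rho)|\le C(1+\int|x|\,d\rho)$, with $C$ independent of $\rho$. This is immediate for bounded $G$. In the other case, use $|x|\le C(G+C)$ and the fact that weighting by $e^{-\alpha G}$ decreases the mean of $G$.

As in the standard construction (compare [4]), map a prescribed path to the consensus path of the resulting law. On a short time interval, this map is a contraction on a ball of continuous paths. The linear growth bound and Gronwall's inequality exclude blow-up. ∎

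### A.2 Moment and mass bounds

For a prescribed path, Itô's formula gives
$$
V'=-aV+(2-2d\sigma^2)\,\mathbb EX_t\cdot m_t+d\sigma^2|m_t|^2\le-aV+2|m_t|\sqrt V+2|m_t|^2.\tag{2}
$$

**Lemma A.1.** If $|m_s|\le D+1$ for $s<t$, then $V(t)\le A$, and $\rho_t\ge A^{-1}e^{-At}\,dx$ on $B_{D+1}(0)$.

*Proof.* The first claim follows from (2). For the second, replace $|x-m_s|$ in the diffusion by $(|x-m_s|^2+\epsilon)^{1/2}$, with $0<\epsilon\le1$. The adjoint generator is
$$
\mathcal L_s^*\varphi=\tfrac{\sigma^2}2(|x-m_s|^2+\epsilon)\Delta\varphi+(1+2\sigma^2)(x-m_s)\cdot\nabla\varphi+d(1+\sigma^2)\varphi.
$$
Take $\varphi=w^3$ with $w=((D+2)^2-|x|^2)^+$. Then
$$
\mathcal L_s^*\varphi\ge12\sigma^2|x-m_s|^2|x|^2w-Aw^2.
$$
This is nonnegative where $w$ is small, because $|x|\ge D+\frac32$ there. Hence $\mathcal L^*_s\varphi\ge-A\varphi$ everywhere, uniformly in $\epsilon$.

Let $f\in C_c^\infty$ be nonnegative and put $u(s,x)=\mathbb E[f(X_t)\mid X_s=x]$. By the backward Kolmogorov equation, $s\mapsto e^{-As}\int u(s,x)\varphi(x)\,dx$ is nonincreasing. Since $\rho_0\ge\varphi/A$, we obtain $\int f\,d\rho_t\ge A^{-1}e^{-At}\int f\varphi\,dx$. Let $\epsilon\to0$, and note that $\varphi\ge1$ on $B_{D+1}(0)$. ∎

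### A.3 Tracking the relaxed minimizer

**Lemma A.2.** Let Assumptions 2.1 and 2.3 hold, with $\tau=\alpha^{-2}$ and $\alpha\ge A_\beta(1+t)^2$. Suppose that $|m_s|\le D+1$ for $s<t$ and that $q_t\le\bar q/2$. Then $z_t:=\gamma_{q_t^+}$ satisfies
$$
|m_t-z_t|\le A\alpha^{-\nu^2/2},\qquad\rho_t(\mathcal K_c(z_t))\le2\beta.
$$

*Proof.* Write $q=q_t$ and $z=z_t$. If $q\le0$, the cone is empty. Otherwise it lies in $S_q$, where the selector is at least $\frac12$. This proves the second bound.

Put $w=e^{-\alpha(G-G(z))}\psi((q-L)/\tau)$. Since $L\ge0$ and $\beta\le\frac12$, we have $\psi(\min\{q,0\}/\tau)\ge\beta$. Also $\psi(u-v)\ge e^{-v}\psi(u)$ for $v\ge0$. Therefore $w\ge\beta e^{-L_L-L_G}$ on $B_\tau(z)$, and Lemma A.1 gives
$$
\int w\,d\rho_t\ge\beta A^{-1}e^{-At}\alpha^{-2d}.
$$

Let $h=\alpha^{-1/2}$ and $U=\{L\le q^++h,\ G\le G(z)+h\}$. On $U$, condition II gives $G-G(\gamma_{q^++h})\le Ah^\nu$. Conditions I and II then give $|x-z|\le Ah^{\nu^2}$. Outside $U$, for large $\alpha$,
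$$
w\le\max\big\{e^{-\sqrt\alpha},\ e^{\alpha(G(0)-\inf G)-\alpha^{3/2}}\big\}=e^{-\sqrt\alpha}.
$$
Since $V(t)\le A$, it follows that
$$
|m_t-z|\le Ah^{\nu^2}+A\beta^{-1}\alpha^{2d}e^{At-\sqrt\alpha}.
$$
The last term is at most $h^{\nu^2}$ when $\alpha\ge A_\beta(1+t)^2$. ∎

If $\bar q=\infty$ and $\alpha\ge A_\beta(1+T)^2$, the lemma improves the bound on $|m_t|$ to $D+\frac12$. By continuity, its conclusion then holds on all of $[0,T]$, for any $\beta\le\frac12$.

## B Proof of Proposition 3.2

Here $d\ge2$, so $\sigma^2<1$. Put $\ell:=2/(d\sigma^2)>1$. The change of variables
$$
Y_t=e^tX_t-\int_0^te^sm_s\,ds,\qquad n_t=e^tm_t-\int_0^te^sm_s\,ds
$$
gives $Y_t-n_t=e^t(X_t-m_t)$ and removes the drift:
$$
dY_t=\sigma|Y_t-n_t|\,dW_t.\tag{3}
$$
The coordinates of $Y$ are orthogonal martingales with equal quadratic variations. By the Dambis–Dubins–Schwarz–Knight theorem [11, Chapter V], on an enlarged probability space there is a standard Brownian motion $\widetilde W$ such that
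$$
Y_t=Y_0+\sigma\widetilde W_{U_t},\qquad U_t:=\int_0^t|Y_s-n_s|^2ds.
$$
The next two lemmas hold for (3) with any deterministic continuous path $n$. Their constants are absolute.

### B.1 A scale-invariant lower bound

**Lemma B.1.** Let $Y_0=x$, $0<t\le2\ell$, $K\ge1$ and $R^2:=\int_0^t|n_s-x|^2ds>0$. If $|y-x|\le KR$, then
$$
\mathbb P\big(|Y_t-y|<R/K\big)\ge\exp(-CK^6/\sigma^2).
$$

*Proof.* By translation and scaling, take $x=0$ and $R=1$. We steer $\widetilde W$ along a segment and show that the clock $U$ cannot stop on the way.

Choose $t_0$ with $\int_0^{t_0}|n_s|^2ds=\frac12$. As $d\ge2$, there is a unit vector $e\perp y$. Choose its sign so that
$$
\int_{t_0}^t|n_s|^2\,\mathbf 1_{\{n_s\cdot e\le0\}}\,ds\ge\tfrac14.\tag{4}
$$
Set
$$
y'=y+\frac e{2K},\quad u_1=\frac1{(26K^2)^2},\quad u_2=36K^2\ell,\quad\omega_0=\frac1{16K\sqrt\ell},\quad\varrho=\frac{\omega_0}{4K}.
$$
Note that $|y'|\le2K$. Let $\mathcal E$ be the event
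$$
\sup_{u\le u_2}\big|\sigma\widetilde W_u-\min\{u/u_1,1\}\,y'\big|<\varrho.
$$
We work on $\mathcal E$. As long as $U_s\le u_2$, we have $|Y_s|\le3K$, and so $\sqrt{U_s}\le1+3K\sqrt{2\ell}<\sqrt{u_2}$. By continuity $U_t<u_2$. Thus, with $\omega(s):=\min\{U_s/u_1,1\}$,
$$
|Y_s-\omega(s)y'|<\varrho\qquad\text{for all }s\le t.
$$

Suppose that $\omega(t_0)<\omega_0$. Then $|Y_s|\le3K\omega_0\le1/(4\sqrt\ell)$ on $[0,t_0]$. The triangle inequality in $L^2$ gives $\sqrt{U_{t_0}}\ge\frac1{\sqrt2}-\frac{\sqrt2}4$, so $U_{t_0}\ge\frac18>u_1$. This is a contradiction.

Hence $\omega(s)\ge\omega_0$ for $s\ge t_0$. For these $s$,
$$
Y_s\cdot e\ge\frac{\omega(s)}{4K},\qquad|Y_s|\le3K\omega(s).
$$
If also $n_s\cdot e\le0$, then $|Y_s-n_s|\ge|Y_s|/(12K^2)$, and therefore $|n_s|\le13K^2|Y_s-n_s|$. Now (4) gives $U_t\ge u_1$. So $|Y_t-y'|<\varrho$, and $|Y_t-y|<1/K$.

It remains to bound $\mathbb P(\mathcal E)$. A scalar Brownian motion $b$ stays in $(-r,r)$ until time $u$ with probability at least $e^{-\pi^2u/(8r^2)}$. To see this, stop the martingale $e^{\pi^2u/(8r^2)}\cos(\pi b_u/(2r))$. Apply this bound to each coordinate with $r=\varrho/(\sigma\sqrt d)$. The Cameron–Martin formula, Jensen's inequality and the symmetry of the centered tube then give
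$$
\mathbb P(\mathcal E)\ge\exp\Big(-\frac{|y'|^2}{2\sigma^2u_1}-\frac{\pi^2d^2\sigma^2u_2}{8\varrho^2}\Big).
$$
Both terms are at most $CK^6/\sigma^2$, because $d^2\sigma^2\ell^2=4/\sigma^2$. ∎

### B.2 A logarithmic potential estimate

For $w>0$ and $d\ge2$, the function $\log(|\cdot-y|^2+w^2)$ is subharmonic and has bounded gradient. Its composition with $Y$ is therefore a submartingale. Letting $w\downarrow0$ gives
$$
\mathbb E\log|Y_t-y|\ge\mathbb E\log|Y_0-y|.\tag{5}
$$

**Lemma B.2.** Let $Y_0=x$ and $R^2:=\int_0^\ell|n_s-x|^2ds$. For all $y\in\mathbb R^d$ and $w\ge0$,
$$
\mathbb E\log(|Y_\ell-y|^2+w^2)\ge\log\big(|x-y|^2+w^2+R^2/\ell\big)-C_0.
$$

*Proof.* We may assume $w,R>0$. Put $r=R/\sqrt\ell$. By the submartingale property, the left side is at least $\log(|x-y|^2+w^2)$. It suffices to show that it is also at least $\log r^2-C$.

Let $\varsigma$ be the first time at which $|Y-x|=r/2$ or $U=R^2/4$. If $|Y_s-x|<r/2$ on $[0,\ell]$, then $\sqrt{U_\ell}\ge R-\sqrt\ell\,r/2=R/2$. Hence $\varsigma\le\ell$.

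The vector $Y_\varsigma-x$ equals $\sigma\widetilde W$ stopped at radius $r/2$ or at time $R^2/4$, so its law is rotation invariant. Optional sampling and the sub-mean-value inequality give
$$
\mathbb E\log(|Y_\ell-y|^2+w^2)\ge\mathbb E\log|Y_\varsigma-y|^2\ge\mathbb E\log|Y_\varsigma-x|^2.
$$
Since $\sigma^2\ell=2/d$, the last expression is at least
$$
\log r^2+\mathbb E\log\min\Big\{\frac14,\frac{|Z|^2}{2d}\Big\},\qquad Z\sim\mathcal N(0,I_d).
$$
By concavity, this expectation is at least $\mathbb E\log\min\{\frac14,Z_1^2/2\}$, which is a finite absolute constant. ∎

### B.3 Counting the times at which the consensus point is far

*Step 1: an envelope for $V$.* Put $b=a-\eta/2$, and define
$$
\Sigma(t)^2:=e^{-bt}\max_{s\le t}e^{bs}V(s),\qquad H:=\{t\le T:\ |m_t|>\eta\Sigma(t)/8\}.
$$
Then $\Sigma^2\ge V$ and $\Sigma(t)\ge\sqrt{V(0)}\,e^{-t}$. For large $A$ we therefore have $\delta\le\eta\Sigma(t)/16$ on $[0,T]$.

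We will choose $C_*\ge3$, so the ball $B_{c|z_t|}(0)\subset\mathcal K_c(z_t)$ has mass at most $\frac12$. Hence $V(t)\ge c^2|z_t|^2/2$. Consequently
$$
|m_t|\le2\Sigma(t)/c\quad\text{for }t\le T,\qquad|z_t|\ge\eta\Sigma(t)/16\quad\text{for }t\in H.\tag{6}
$$

The running maximum $e^{bt}\Sigma(t)^2$ is Lipschitz and increases only where $V=\Sigma^2$. By (2) and (6), its logarithmic derivative is almost everywhere at most $12c^{-2}\mathbf 1_H$. Thus
$$
V(t)\le V(0)\exp\big(-bt+12c^{-2}|H\cap[0,t]|\big).\tag{7}
$$

*Step 2: the potential.* Let $t_j=j\ell$. For $t\in[t_{j+1},t_{j+2}]$ with $t\le T$, define
$$
F_j(t):=\int_{t_j}^t|n_s-Y_{t_j}|^2ds,\qquad f_j(t):=\mathbb E\log F_j(t),\qquad R:=\sqrt{F_j(t)}.
$$
Since $Y$ is a martingale,
$$
\mathbb ER^2\le\int_0^t\mathbb E|n_s-Y_s|^2ds=\int_0^te^{2s}\,\mathbb E|X_s-m_s|^2ds.\tag{8}
$$
By Lemma A.1, this is at most $Ae^{2t}$. In the other direction, $R\ge|Y_{t_j}-\mu|$, where $\mu$ is the average of $n$ over $[t_j,t]$. Using (5) and the bounded density of $\rho_0$, we obtain a constant $A_0$, independent of $j,t,T$, such that
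$$
\mathbb E\log R\ge-A_0,\qquad\mathbb E\log^+R\le t+A_0.\tag{9}
$$
In particular $R>0$ almost surely, and $\mathbb E\log^-R\le T+2A_0$. Take $A\ge e^{8A_0}$ in the definition of $\delta$. Markov's inequality then gives
$$
\mathbb P(R<e^t\delta)\le\tfrac14.\tag{10}
$$

*Step 3: the potential grows quickly on $H$.* Set
$$
K^2=\frac{48(2+C_0)}{c^2\eta},\qquad M=\frac{192}{c\,\eta^{3/2}},\qquad K'=\max\{K+2,M/c\},\qquad C_*=CK'^6+3,
$$
with $C$ from Lemma B.1. Let $t\in H\cap[t_{j+1},t_{j+2}]$. The function $e^{bs}\Sigma(s)^2$ is nondecreasing, and $2-b\ge\eta/2$. So (6) and (8) give
$$
\mathbb ER^2\le\frac9{c^2}\int_0^te^{2s}\Sigma(s)^2ds\le\frac{18}{c^2\eta}e^{2t}\Sigma(t)^2\le\frac{M^2}8e^{2t}|z_t|^2.
$$
Therefore
$$
\mathbb P(R>Me^t|z_t|)\le\tfrac18.\tag{11}
$$

Consider the event
$$
\mathcal A=\big\{e^t\delta\le R\le Me^t|z_t|,\ \ |n_t-Y_{t_j}|\le KR\big\},
$$
which is determined by $Y_{t_j}$. On $\mathcal A$, take the ball of $\mathcal K_c(z_t)$ with parameter $s=R/(Me^t|z_t|)\le1$. The map $x\mapsto n_t+e^t(x-m_t)$ sends $X_t$ to $Y_t$. It sends this ball to a ball of radius $cR/M$, whose center is within $e^t\delta+R/M\le2R$ of $n_t$, and hence within $(K+2)R$ of $Y_{t_j}$.

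Apply Lemma B.1 with $K'$, conditionally on $Y_{t_j}$. It gives
$$
\mathbb P(\mathcal A)\,e^{-CK'^6/\sigma^2}\le\rho_t(\mathcal K_c(z_t))\le e^{-C_*/\sigma^2},
$$
so $\mathbb P(\mathcal A)\le e^{-3}<\frac18$. Together with (10) and (11), this shows that
$$
F_j'(t)=|n_t-Y_{t_j}|^2>K^2F_j(t)
$$
with probability at least $\frac12$. As $F_j'\ge0$ always, Tonelli's theorem yields, for every $t\in[t_{j+1},t_{j+2}]\cap[0,T]$,
$$
f_j(t)-f_j(t_{j+1})\ge\tfrac12K^2\,|H\cap[t_{j+1},t]|.\tag{12}
$$

*Step 4: telescoping.* Suppose $t_{j+2}\le T$. Let $y$ be the average of $n$ over $[t_{j+1},t_{j+2}]$, and let $w^2$ be the average of $|n-y|^2$ there. Then
$$
F_{j+1}(t_{j+2})=\ell\big(|Y_{t_{j+1}}-y|^2+w^2\big),\qquad F_j(t_{j+2})=F_j(t_{j+1})+\ell\big(|Y_{t_j}-y|^2+w^2\big).
$$
Lemma B.2, applied conditionally on $Y_{t_j}$, gives $f_{j+1}(t_{j+2})\ge f_j(t_{j+2})-C_0$.

Now let $t\in[t_{J+1},t_{J+2}]\cap[0,T]$. Sum (12) over $j\le J$, and use (9) and $J\le t$:
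$$
\tfrac12K^2\,|H\cap[\ell,t]|\le f_J(t)-f_0(t_1)+C_0J\le(2+C_0)t+4A_0.
$$
By the choice of $K$, we get $12c^{-2}|H\cap[0,t]|\le\eta t/2+A$ for all $t\le T$. Substituting in (7) proves the proposition. ∎

## C Proof of Theorem 3.1

Take $\eta=\vartheta a$. Choose $r_0\le1$ with $B_{r_0}(0)\subset S_{\bar q/4}$. Let $A\ge V(0)$ dominate the constants of Lemma A.1 and Proposition 3.2, and put
$$
\beta_1:=\frac12\inf_{t\ge0}\max\Big\{A^{-1}e^{-At}\operatorname{vol}(B_{r_0}),\ 1-Ar_0^{-2}e^{-(a-\eta)t}\Big\}.
$$
Then $\beta_1>0$: the first entry is bounded below on bounded intervals, and the second tends to $1$. Set $\beta_0=\min\{\beta_1,\frac12e^{-C_*/\sigma^2}\}$, and fix $\beta\le\beta_0$.

The selector is at least $\frac12$ below its threshold, so
$$
\rho_t(B_{r_0}(0))\ge2\beta\quad\Longrightarrow\quad q_t\le\bar q/4.\tag{13}
$$
Choose $A_\beta$ so large that, for $\alpha\ge A_\beta e^{10T/\nu^2}$, the size condition of Lemma A.2 holds on $[0,T]$ and its error is at most $\min\{\frac12,e^{-5T}/A\}$.

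At time $0$, (13) gives $q_0\le\bar q/4$, and Lemma A.2 gives $|m_0|\le D+\frac12$. Let $[0,T']\subset[0,T]$ be the largest interval on which
$$
|m_t|\le D+1,\qquad q_t\le\bar q/2.
$$
On this interval, Lemma A.2 gives $|m_t|\le D+\frac12$ and verifies the hypotheses of Proposition 3.2. Hence $V(t)\le Ae^{-(a-\eta)t}$ there.

Lemma A.1 and Chebyshev's inequality now give $\rho_t(B_{r_0}(0))\ge2\beta_1$, so $q_t\le\bar q/4$ by (13). Both defining inequalities are therefore strict at $T'$. By continuity, $T'=T$.

If $\bar q=\infty$, the condition on $q_t$ is void and $\beta_1$ is not needed. We may then take $\beta_0=e^{-(C_*+1)/\sigma^2}$. ∎

## D Proof of Theorem 3.3

Here $d\sigma^2\le1$, so $a\ge1$. Projection problems have $c=1$ and $\bar q=\infty$. Theorem 3.1 with $\vartheta a=\frac12$ gives the lower bound.

For the upper bound, take $c_1=1/12000$ and $p=\log_2(4/\beta)\ge3$. The hypothesis on $\beta$ gives $1601\,p\,\sigma^2\le\frac15$. By uniqueness and reflection symmetry, $\mathbb EX_t=\bar x_te_1$, and $m_t$ is parallel to $e_1$. Define
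$$
P=\|X_t^1-\bar x_t\|_{L^p},\qquad Q=\|X_t-\bar x_te_1\|_{L^p},\qquad\Delta=|m_t-\bar x_te_1|.
$$

*Step 1: the consensus point stays near the mean.* Assume that $\bar x\in[\frac14,\frac34]$ and $Q\le\frac1{640}$. Write $y=x_1-\bar x$ and $s=2P+16Q^2$. By Markov's inequality, the set
$$
\mathcal C=\{|y|\le2P,\ |x-\bar xe_1|\le2Q\}
$$
has mass at least $1-\beta/2$. On $\mathcal C$ we have $x_1\in[\frac18,\frac78]$, and so
$$
L\le\bar x+s,\qquad G\le1-x_1+4(2Q)^2\le1-\bar x+s.
$$
Hence the denominator of the consensus point is at least $\frac\beta2e^{-\alpha(1-\bar x+s)}$. Also $\psi((q_t-\bar x-s)/\tau)\le\beta/(1-\beta/2)\le\frac23$, which gives $q_t\le\bar x+s+\tau\log2$.

Everywhere, $G\ge1-x_1$ and $L\ge x_1$. The normalized consensus weight is therefore at most
$$
\frac2\beta\,e^{\alpha(s+y)}\min\{1,2e^{(s-y)/\tau}\}.
$$
Since $1/\tau\ge2\alpha$, this is at most $4/\beta=2^p$ when $|y|\ge3s$. Consequently
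$$
\Delta\le3s+2^pP^p(3s)^{1-p}\le4s\le8P+Q/10.\tag{14}
$$

*Step 2: the population collapses.* The centered process $\widetilde X=X-\mathbb EX$ solves $d\widetilde X=-\widetilde X\,dt+\sigma|X-m|\,dW$. Itô's formula and Hölder's inequality give
$$
(Q^2)'\le-2Q^2+\sigma^2(d+p)(Q+\Delta)^2,\qquad(P^2)'\le-2P^2+\sigma^2p\,(Q+\Delta)^2.
$$
Let $N^2=Q^2+1600P^2$. By (14) and Cauchy–Schwarz, $(Q+\Delta)^2\le\frac54N^2$ and $\Delta\le N/2$. Therefore
$$
(N^2)'\le\Big(-2+\tfrac54(d\sigma^2+1601p\sigma^2)\Big)N^2\le-\tfrac12N^2.
$$
Since $|\dot{\bar x}|=\Delta$, it follows that $|\bar x_t-\frac12|\le2N(0)$ as long as the assumptions of Step 1 hold.

Choose $s_0$ so that $N(0)<\frac1{640}$. By continuity, those assumptions then hold for all time. Thus $W_2(\rho_t,\delta_0)\ge\bar x_t\ge\frac14$. ∎

## E Proof of Theorem 3.4

By Lemma A.2 and the comment following it, there is $\bar\alpha_d\ge d$ such that, for $\alpha_d\ge\bar\alpha_d$,
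$$
|m_t-\min\{q_t^+,1\}e_1|\le1/d\qquad\text{for }t\le d.\tag{15}
$$
In particular $|m_t|\le2$. Since $\frac d{dt}\mathbb EX_t=m_t-\mathbb EX_t$, the mean is bounded and lies within $1/d$ of the first axis. Put $s_t=s_0e^{-(1-g)t}$. All limits below are as $d\to\infty$, uniformly on bounded time intervals.

*Step 1: the limit equation.* Let $X^0$ solve (1) with $m\equiv0$, the same Brownian motion, and $X_0^0=X_0-x_0e_1$. Because $d\sigma^2\le2$, Gronwall's inequality bounds $\mathbb E|X_t-X_t^0|^2$ independently of $d$. Moreover,
$$
|X_t^0|=|X_0^0|\exp\big((-1+(d-2)\sigma^2/2)t+\sigma b_t\big),
$$
where $b$ is a scalar Brownian motion independent of $X_0$. Hence $\sigma|X_t-m_t|\to\sqrt{2g}\,s_t$ in $L^2$.

We have
$$
X_t-\mathbb EX_t=e^{-t}X_0^0+\int_0^te^{-(t-v)}\sigma|X_v-m_v|\,dW_v.
$$
By Itô's isometry, the first $k$ coordinates of this vector are within $o(1)$ in $L^2$ of a centered Gaussian with covariance
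$$
s_0^2e^{-2t}\Big(1+\int_0^t2ge^{2gv}dv\Big)I_k=s_t^2I_k.
$$

Let $r(u)$ be the $\beta$-quantile of $|ue_1+Z|$. It is positive and $1$-Lipschitz, and $r(u)\ge u-C$. The limit law of $L(X_t)$ has a continuous distribution function that is strictly increasing on $(0,\infty)$, its parameters range over a compact set, and $\tau_d\to0$. Therefore
$$
q_t=s_t\,r(\mathbb EX_t^1/s_t)+o(1).
$$
By (15) and Gronwall's inequality, $|\mathbb EX_t-x(t)e_1|\to0$, where
$$
\dot x=-x+\min\{1,\ s_t\,r(x/s_t)\},\qquad x(0)=x_0.
$$
This solution stays in $[0,1]$.

*Step 2: the threshold.* The ratio $u=x/s_t$ solves
$$
\dot u=\min\{1/s_t,\ r(u)\}-gu,\qquad u(0)=x_0/s_0.
$$
Note that $r(u)\le gu$ if and only if $\mathbb P(|ue_1+Z|\le gu)\ge\beta$. This probability tends to $0$ as $u\to\infty$, so the maximum defining $\beta^\star$ is attained.

If $\beta\le\beta^\star$, there is $u_\star\ge u(0)$ with $r(u_\star)\le gu_\star$. By comparison, $u(t)\le u_\star$ for all $t$. Thus $x(t)\le u_\star s_t$.

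If $\beta>\beta^\star$, then $r(u)>gu$ on $[u(0),\infty)$. Together with $r(u)\ge u-C$, this gives $r(u)-gu\ge\epsilon(1+u)$ there, for some $\epsilon>0$. Since $x\le1$, we also have
$$
1/s_t-gu\ge(1-g)\max\{u,1/s_0\}.
$$
After decreasing $\epsilon$, we get $\dot u\ge\epsilon(1+u)$, so $u$ grows exponentially. Finally, $\dot x\ge-Cs_t$, which gives $(\log x)'\ge-C/u$. The right side is integrable on $[1,\infty)$. Hence $\inf_{t\ge1}x(t)>0$. ∎

## F Dimension One

Let $d=1$, $\Theta=(-\infty,0]$ and $x_{\rm ref}=1$. Given $\beta\le\frac12$, choose a Gaussian $\rho_0$ whose $\beta$-quantile is $\frac12$. We show that $m_t\to\frac12$ locally uniformly as $\alpha\to\infty$, with $\tau=\alpha^{-2}$. Then $\mathbb EX_t\to\frac12+(\mathbb EX_0-\frac12)e^{-t}\ge\frac12$, so the conclusion of Theorem 3.1 fails.

Put $v_t=m_t-\frac12$. Absorb the sign of $X_t-m_t$ into the Brownian motion, so that (1) becomes linear. With $M_t=\exp(-(1+\sigma^2/2)t+\sigma W_t)$,
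$$
X_t-\tfrac12=M_t\big(X_0-\tfrac12+I_t\big),\qquad I_t=\int_0^tM_s^{-1}v_s\big((1+\sigma^2)\,ds-\sigma\,dW_s\big).
$$
The variable $I_t$ is independent of $X_0$, whose density is bounded. Hence, for $t\le T$,
$$
\big|\mathbb P(X_t\le\tfrac12)-\beta\big|\le C_T\Big(\int_0^tv_s^2\,ds\Big)^{1/2}.
$$
By Lemmas A.1 and A.2, $\rho_t$ dominates a fixed multiple of Lebesgue measure on $[0,1]$, and $m_t=\min\{q_t^+,1\}+o(1)$. Therefore
$$
|v_t|\le C_T\big|\mathbb P(X_t\le\tfrac12)-\beta\big|+o(1).
$$
Gronwall's inequality gives $\sup_{t\le T}|v_t|\to0$. ∎

## G Limitations

All results concern the mean-field dynamics with the sigmoid selector and isotropic noise. We prove no new finite-particle bound. Theorem 3.1 uses a cone condition and an initial density, which [1] does not assume. As in [1], it holds on a finite horizon for each finite $\alpha$.

The constants in Theorem 3.3 are far from optimal and do not certify the levels used in experiments. The exact value of $\beta_c$ at fixed $d$ remains open. In Theorem 3.4, the limit $d\to\infty$ is taken before $t\to\infty$, and we do not claim that these limits commute.
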